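# A Sharp Law for the Softmax Bottleneck on Gaussian Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax layer compares a query with a key through an inner product in $\mathbb R^k$, so it cannot reproduce logits of much higher rank. The cost of this bottleneck in log-loss is poorly understood when queries and keys are embedded by arbitrary nonlinear maps. We study it on Gaussian tokens, where an attention head becomes a linear Gaussian channel. Consider a head of rank $d$ with logits $\beta\,x\cdot y$. We first show that for $1/d\le\beta\le1$, a nonlinear head of rank $k$ does no better than a linear head of rank $O(k\log d)$. We then prove that for every fixed $k\ge2$ and all $\beta\ge1$, the smallest Kullback–Leibler error of a head of rank $k$ is $d\log\min(\beta,d)+O(d)$. Thus nonlinearity changes the leading term only when $\beta$ exceeds $d$, and from there on the error stops growing. The lower bounds need no assumption on regularity, norms or numerical precision. The results also quantify how much mutual information two-tower contrastive models of a given dimension can capture.

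## 1. Introduction

Attention heads, output layers of language models and two-tower contrastive models all represent a conditional distribution as
$$q_x(y)\propto\exp\big(f(x)\cdot g(y)+b(y)\big),\qquad f(x),\,g(y)\in\mathbb R^k. \tag{1.1}$$
The maps $f$ and $g$ are computed by deep networks and can be very complicated, while $k$ is kept small. We ask how much log-loss is forced by the value of $k$ alone. The difficulty is that one real coordinate can store arbitrarily many bits, so data processing gives no bound.

**The softmax bottleneck.** Yang et al. [29] observed that (1.1) is exact only if the matrix of log-probabilities has rank at most about $k$. Ganea et al. [13] quantified this through the Frobenius error on that matrix. A large Frobenius error does not imply a large log-loss, because the logits of unlikely pairs can be far too negative at almost no cost. Zhou and Klindt [30] showed that cross-entropy optima are generically nonlinear when the embedding is too small. This leaves the question of how much nonlinearity can gain.

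**Low-rank attention.** The same obstruction was identified for attention in [8]. Amsel, Yehudai and Bruna [1] separate low-rank from full-rank heads with linear query and key maps. Sanford, Hsu and Telgarsky [26] allow arbitrary token-wise maps, and their communication bounds constrain the product of dimension and precision. Kozachinskiy [19] treats infinite precision, for exact computation of discrete tasks. We measure the Kullback–Leibler divergence between attention rows, as in attention distillation [28].

**Two-tower contrastive models.** Baptista, Stuart and Tran [3] solve contrastive problems on Gaussian data for linear encoders. Gulati et al. [15] estimate latent dimension from the embedding dimension at which contrastive estimates of mutual information saturate. Bangachev et al. [2] study the dimension needed for retrieval. To our knowledge, the optimal log-loss of (1.1) over unrestricted $f$ and $g$ had not been determined, even in order of magnitude, for Gaussian data.

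**Attention on Gaussian tokens.** Our starting point is the observation of Castin, Ablin, Carrillo and Peyré [10] that Softmax, $\ell^2$ and Sinkhorn attention are affine on Gaussian measures. They use it to follow covariances through depth, and it has since been used to analyze training [22]. The underlying fact is that all rows of the head are translates of one Gaussian. Averaging over a row is then an Ornstein–Uhlenbeck operator, which smooths any competing key map, however irregular.

As an illustration, take standard Gaussian tokens and logits $\beta\,x\cdot y$. The row of the query $x$ is $\mathcal N(\beta x,I_d)$. Ignoring the query costs $\frac d2\log(1+\beta^2)$ nats, and a linear head of rank two saves $\log(1+\beta^2)$ of them. We will see that the best nonlinear head of rank two saves of order $\beta$ nats when $\log d\le\beta\le d$. For larger $\beta$, it saves all but $d\log d+O(d)$.

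We establish the following results.

i) For every invertible query–key matrix, a nonlinear head of rank $k$ does no better than truncation at a logarithmically larger rank, provided the singular value at the truncation point is of moderate size. (Section 3)

ii) For every $k\ge2$, some head of rank $k$ has error at most $d\log(d/k)+O(d)$, whatever the size of the logits. (Section 4.1)

iii) A head of rank $k$ saves at most $O(k^3\beta+k\log d)$ nats. For fixed $k\ge2$, the optimal error is therefore $d\log\min(\beta,d)+O(d)$. (Sections 4.2 and 4.3)

iv) Two-dimensional contrastive encoders capture all the mutual information of Gaussian views up to an amount independent of the noise level. (Section 5)

### 1.1. Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_2$ for the $L^2$ norm. Logarithms are natural, $t_\pm=\max(\pm t,0)$, and $I(\cdot\,;\cdot)$ is mutual information. The letters $C,c$ denote positive universal constants that may change from line to line.

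## 2. Compressing an Attention Head

### 2.1. Attention Rows on Gaussian Tokens

Let the tokens have law $\mu=\mathcal N(\alpha,\Sigma)$ on $\mathbb R^d$, and assume that $\Sigma$ and the query–key matrix $A$ are invertible. The Softmax row of a query $x$ is the probability measure proportional to $e^{Ax\cdot y}\,d\mu(y)$. Completing the square shows that it equals $\mathcal N(\alpha+\Sigma Ax,\Sigma)$. The rows of $\ell^2$ and Sinkhorn attention are also Gaussian, with affine mean and constant covariance [10, 16].

Draw a query $X\sim\mu$, then a key $Y$ from its row. In all three cases, separate affine changes of variables in $x$ and $y$ give
$$X\sim\mathcal N(0,I_d),\qquad Y_i=\beta_iX_i+Z_i,\qquad \beta_1\ge\dots\ge\beta_d>0, \tag{2.1}$$
with $Z\sim\mathcal N(0,I_d)$ independent of $X$. For Softmax attention, the $\beta_i$ are the singular values of $\Sigma^{1/2}A\Sigma^{1/2}$. We denote by $p_x$ the density of $Y$ given $X=x$, and by $\bar p$ the density of $Y$. The model is *isotropic* if all the $\beta_i$ equal one number $\beta$.

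### 2.2. Heads of Rank $k$

**Definition 2.1.** A *head of rank $k$* is a family of probability densities
$$q_x(y)=\exp\big(f(x)\cdot g(y)+a(x)+b(y)\big),\qquad x,y\in\mathbb R^d,$$
with $f,g:\mathbb R^d\to\mathbb R^k$ and $a,b:\mathbb R^d\to\mathbb R$ Borel. Its loss is $\mathcal L(q)=\mathbb E\,\mathrm{KL}(p_X\|q_X)$. We denote by $D_k$ the infimum of this loss, and call $J_k=D_0-D_k$ the *gain*.

This class is invariant under separate affine changes of variables, so (2.1) loses no generality. By the law of large numbers, $\mathrm{KL}(p_x\|q_x)$ is the long-context limit of the divergence between the two rows of attention weights on independent keys.

We have $D_0=I(X;Y)=\frac12\sum_i\log(1+\beta_i^2)$. Keeping the first $m$ coordinates of the query gives a linear head of rank $m$, with loss
$$D_m^{\rm lin}=\frac12\sum_{i>m}\log(1+\beta_i^2).$$
In the isotropic case no affine $f$ does better, since the gain is at most $I(f(X);Y)$.

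The next lemma reduces general spectra to isotropic ones. It is proved in Appendix B.

**Lemma 2.2.** *Both $D_k$ and $J_k$ are nondecreasing in each $\beta_i$.*

### 2.3. Summaries of the Query

In the lower bounds, we fix an isotropic model and a head $q$ of rank $k$, with $1\le k\le d$. We set
$$n=k+2,\qquad \rho^2=\frac{\beta^2}{1+\beta^2},\qquad B=d\big(4+\log(1+\beta^2)\big),$$
$$s(x,y)=\log\frac{q_x(y)}{\bar p(y)},\qquad \iota(x,y)=\log\frac{p_x(y)}{\bar p(y)}.$$
The gain of $q$ is $J=D_0-\mathcal L(q)=\mathbb E\,s(X,Y)$, and we may assume $J\ge0$. At $(X,Y)$, we then have (Appendix B)
$$\|\iota\|_2\le B,\qquad \mathbb E(s-\iota)_+\le1,\qquad \mathbb E|s|\le B. \tag{2.2}$$

A *summary* is a random variable $W$ generated from $X$ and independent randomness. Its *resampled query* $\hat X$ is drawn from the law of $X$ given $W$, again with independent randomness. Thus $(\hat X,W)$ has the same law as $(X,W)$.

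**Lemma 2.3.** *For every summary $W$, and every random variable $\chi\in[0,1]$ with $\mathbb E(1-\chi)\le\varepsilon\le1$,*
$$\mathbb E\big[\chi\,s(\hat X,Y)\big]\le\rho^2I(X;W)+3\sqrt\varepsilon .$$

The proof is in Appendix B. Both lower bounds construct a summary that carries little information, but for which $\hat X$ scores almost as well as $X$.

## 3. Near-Optimality of Linear Heads for Moderate Logits

We begin with a bound that is linear in the rank.

**Theorem 3.1.** *There is a universal constant $C_0$ such that the following hold for $1\le k\le d$.*

1. *In the isotropic model, $J_k\le C_0\,k\beta^2\log\big(d(\beta+\beta^{-1})\big)$.*
2. *For any spectrum, $D_k\ge D_m^{\rm lin}$ for every $m\le d$ such that*
$$m\ge2C_0\,k\,(1+\beta_m^2)\log\big(d(\beta_m+\beta_m^{-1})\big).$$

In particular, for $1/d\le\beta\le1$, halving the loss $D_0$ requires $k\ge c\,d/\log(2d)$. This range contains the usual scaling $\beta=d^{-1/2}$.

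The proof relies on a matrix version of Borell's reverse hypercontractivity [9], proved in Appendix A.

**Proposition 3.2.** *Let $X,X'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $\varrho I_d$, where $0<\varrho<1$. Set $r=1-\varrho^2$. For every bounded Borel map $H$ into the positive semidefinite $m\times m$ matrices,*
$$\frac1m\,\mathbb E\log\det\mathbb E[H(X')\mid X]\ \ge\ \inf_{\det S=1}\frac1r\log\Big(\frac1m\,\mathbb E\operatorname{Tr}\big[(SH(X')S^\top)^r\big]\Big).$$

We also need to normalize an arbitrary key embedding. The next lemma, proved in Appendix C, uses the scatter estimator of Kent and Tyler [18].

**Lemma 3.3.** *Let $v$ be a random vector in $\mathbb R^n$ and let $0<\varepsilon<1$. There exist $m\le n$, a matrix $L\in\mathbb R^{n\times m}$, and Borel functions $\chi\in[0,1]$ and $w\in\mathbb R^m$ of $v$, such that*
$$\chi v=Lw,\qquad|w|\le1,\qquad\mathbb E(1-\chi)\le3\varepsilon,\qquad\mathbb E\,ww^\top=\frac{\varepsilon}{2n^2}I_m .$$

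**Proof of Theorem 3.1.** Set $\theta=\rho^2/B\le1/4$ and $\varepsilon=\theta^2$.

*Step 1: a nonnegative kernel of low rank.* Split the noise as $Y'=\beta X+Z'/\sqrt2$ and $Y=Y'+Z''/\sqrt2$, with $Z',Z''$ independent standard Gaussians. Define
$$e(x,y')=\mathrm{KL}\big(\mathcal N(y',\tfrac12I_d)\,\|\,q_x\big)\ge0,\qquad j(y')=\mathrm{KL}\big(\mathcal N(y',\tfrac12I_d)\,\|\,\bar p\big).$$
The variable $j(Y')$ has mean $\frac d2\log(2+2\beta^2)$ and variance at most $d/2$, so $\|j(Y')\|_2\le B$.

By (2.2), the set $\mathcal X$ of queries with $s(x,\cdot)\in L^1(p_x)$ has full measure. Each $\mathcal N(y',\frac12I_d)$ has a bounded density with respect to each $p_x$. Hence, for $x\in\mathcal X$ and all $y'$, the quantity $e(x,y')$ is finite, and
$$e(x,y')=j(y')-\mathbb E[s(x,Y)\mid Y'=y'],\qquad\mathbb E\,e(X,Y')=\mathbb E\,j(Y')-J. \tag{3.1}$$

The functions $\log q_x$, $x\in\mathcal X$, lie in an affine space of dimension at most $k+1$. They are therefore affine combinations of $n$ of them, say $\log q_x=\sum_iu_i(x)\log q_{x_i}$ with $\sum_iu_i(x)=1$ and $u$ Borel. It follows that
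$$e(x,y')=u(x)\cdot v(y'),\qquad v_i=e(x_i,\cdot).$$
Apply Lemma 3.3 to $v(Y')$ and set $\tilde u=L^\top u$. For $x\in\mathcal X$, we obtain
$$\tilde u(x)\cdot w(y')=\chi(y')\,e(x,y')\ge0. \tag{3.2}$$

*Step 2: the summary.* Let $\bar w(X)=\mathbb E[w\mid X]$ and $\Lambda(X)=\mathbb E[ww^\top\mid X]$. Let $\xi$ be independent and uniform on the unit ball of $\mathbb R^m$, and set
$$W=\bar w(X)+\theta\Lambda(X)\xi=\mathbb E\big[(1+\theta\,\xi\cdot w)\,w\mid X,\xi\big]. \tag{3.3}$$
If $m=0$, then $I(X;W)=0$. Otherwise, since $|W|\le2$, comparing volumes gives
$$I(X;W)\le m\log(2/\theta)-\mathbb E\log\det\Lambda(X).$$

We apply Proposition 3.2 to $H=ww^\top$, with $X'$ the standardization of $Y'$, so that $r=1/(1+2\beta^2)$. If $\det S=1$ and $\zeta$ is a top right singular vector of $S$, then $|Sw|^{2r}\ge|\zeta\cdot w|^{2r}\ge(\zeta\cdot w)^2$. Thus $\mathbb E|Sw|^{2r}\ge\varepsilon/(2n^2)$, and
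$$I(X;W)\le n\log(2/\theta)+n(1+2\beta^2)\log(2n^3/\varepsilon). \tag{3.4}$$

*Step 3: the resampled query scores well.* By (3.2) and (3.3), we have $\tilde u(x)\cdot W\ge(1-\theta)\,\tilde u(x)\cdot\bar w(X)\ge0$ for every $x\in\mathcal X$. Using the equality in law of $(\hat X,W)$ and $(X,W)$, and then $\mathbb E\xi=0$, we get
$$\mathbb E[\chi\,e(\hat X,Y')]=\mathbb E[\tilde u(\hat X)\cdot\bar w(X)]\le\frac{\mathbb E[\tilde u(X)\cdot W]}{1-\theta}=\frac{\mathbb E[\chi\,e(X,Y')]}{1-\theta}\le\mathbb Ej-J+2\theta B.$$
On the other hand, (3.1), the Cauchy–Schwarz inequality and Lemma 2.3 give
$$\mathbb E[\chi\,e(\hat X,Y')]=\mathbb E[\chi j]-\mathbb E[\chi\,s(\hat X,Y)]\ge\mathbb Ej-\sqrt{3\varepsilon}\,(B+3)-\rho^2I(X;W).$$
Therefore $J\le\rho^2\big(I(X;W)+6\big)$. Part 1 follows from (3.4), because $\rho^2(1+2\beta^2)\le2\beta^2$ and $n\le3k\le3d$.

*Step 4: general spectra.* Now let $m$ be as in part 2. By Lemma 2.2, lowering $\beta_1,\dots,\beta_m$ to $\beta_m$ can only decrease $D_k$. By the same lemma, the gain for the lowered spectrum is at most the isotropic gain at $\beta_m$. Hence
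$$D_k\ge D_m^{\rm lin}+\frac m2\log(1+\beta_m^2)-C_0k\beta_m^2\log\big(d(\beta_m+\beta_m^{-1})\big).$$
We conclude with $\log(1+t)\ge t/(1+t)$. ∎

**Remark 3.4.** If each coordinate of $f$ is stored on $\ell$ bits, then $J\le\rho^2k\ell\log2$. Theorem 3.1 gives the same bound for real coordinates, with $\ell=O(\log d)$, when $1/d\le\beta\le1$. The perturbation (3.3) plays the role of rounding. It changes every nonnegative linear functional by a factor close to one, an idea borrowed from Macbeath regions in convex geometry [4].

## 4. Saturation for Large Logits

For $k<d$, the loss $D_k^{\rm lin}$ diverges as $\beta\to\infty$. The optimal loss behaves differently.

**Theorem 4.1.** *Consider the isotropic model with $\beta\ge1$ and $2\le k\le d$. Set*
$$\beta_*=\max\Big(\frac d{k^3},\sqrt{\frac d{k\log d}}\Big).$$
*Then*
$$d\log\min(\beta,\beta_*)-Cd\ \le\ D_k\ \le\ d\log\min(\beta,d/k)+Cd .$$
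*In particular, $D_k=d\log\min(\beta,d)+O(d\log k)$, uniformly in $\beta$, $k$ and $d$.*

We treat the two inequalities separately and combine them in Section 4.3.

### 4.1. A Construction in Dimension Two

**Proposition 4.2.** *For every spectrum and $2\le k\le d$, we have $D_k\le d\log(d/k)+Cd$.*

The construction encodes a key by one real number through a hierarchy of random partitions, as in tree embeddings [5, 11]. The query predicts this number together with an error bar. Means and variances parametrize a hyperbolic plane, which is known to accommodate trees [27].

**Proof.** We first show that $D_2\le d\log d+Cd$ in every dimension $d\ge1$.

*Step 1: random partitions.* Given $\Delta>0$, draw a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$, read as centers with arrival times. Assign each point of $\mathbb R^d$ to the earliest center within distance $\Delta$. Each cell then lies in a ball of radius $\Delta$.

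A ball of radius $r<\Delta$ about $z$ lies in one cell if the earliest center within $\Delta+r$ of $z$ is within $\Delta-r$ of $z$. It is therefore cut with probability at most
$$1-\Big(\frac{\Delta-r}{\Delta+r}\Big)^d\le\frac{2dr}\Delta. \tag{4.1}$$
The bound $2dr/\Delta$ is trivial for $r\ge\Delta$.

Let $\Delta_i=2^id^{3/2}$, and let $V_i$ be the volume of a ball of radius $\Delta_i$. We have
$$V_1\le(2\pi e)^{d/2}(2d)^d,\qquad\|\bar p\|_\infty=(2\pi)^{-d/2}e^{-D_0}. \tag{4.2}$$
Choose $N\ge1$ with $V_{N+1}\|\bar p\|_\infty\ge1$, and draw one partition at each scale $\Delta_1,\dots,\Delta_N$.

*Step 2: the head.* Give every cell an independent uniform label in $[0,1]$. Let $h_i(y)$ be the label of the cell of $y$ at level $i$. Let $\ell(z,y)$ be the highest level that separates $z$ from $y$, or $0$ if there is none. For a query $x$, put $z=(\beta_ix_i)_i$ and
$$t(y)=\sum_{i=1}^N4^{di}h_i(y),\qquad\sigma(x)^2=\int16^{d\,\ell(z,y)}p_x(y)\,dy\ge1,$$
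$$q_x(y)=\frac{\bar p(y)}{\mathcal Z(x)}\exp\Big(-\frac{(t(y)-t(z))^2}{\sigma(x)^2}\Big), \tag{4.3}$$
where $\mathcal Z(x)$ is the normalizing constant. This head has rank two, with $g=(t,t^2)$ and $f(x)=(2t(z),-1)/\sigma(x)^2$. Since $|t(y)-t(z)|\le2\cdot4^{d\,\ell(z,y)}$, we have
$$\mathcal L(q)\le D_0+4+\mathbb E\log\mathcal Z(X).$$

*Step 3: averaging over labels.* The function $\sigma$ does not depend on the labels. If $\ell(z,y)=i\ge1$, integrating over $h_i(y)$ bounds the mean of the exponential in (4.3) by $\sqrt\pi\,\sigma(x)4^{-di}$. This bound is trivial for $i=0$.

The set $\{y:\ell(z,y)=i\}$ has $\bar p$-mass at most $\|\bar p\|_\infty V_{i+1}$. For $i<N$, this holds because the set lies in one cell of level $i+1$. For $i=N$, it holds by the choice of $N$. Summing over $i$ gives
$$\mathbb E_{\rm labels}\,\mathcal Z(x)\le4\,\sigma(x)\|\bar p\|_\infty V_1.$$
By Jensen's inequality and (4.2), the mean loss over the random construction is at most
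$$6+d\log(2\sqrt e\,d)+\mathbb E\log\sigma(X).$$

*Step 4: averaging over partitions.* Set $r_i=4\sqrt{di}$. Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$,
$$16^{di}\,\mathbb P(|Z|\ge r_i)\le(16\sqrt2\,e^{-4})^{di}\le2^{-i}.$$
Let $\ell_0$ be the highest level $i$ at which the ball of radius $r_i$ about $z$ is cut, or $0$ if there is none. Then $\sigma(x)^2\le16^{d\ell_0}+1$. By (4.1), $\mathbb E\,\ell_0\le8\sum_ii^{3/2}2^{-i}\le C$. Hence $\mathbb E\log\sigma(X)\le Cd$, and some realization has loss at most $d\log d+Cd$.

*Step 5: higher rank.* Split the coordinates into $\lfloor k/2\rfloor$ blocks of size at most $6d/k$, and take the product of the heads built for the blocks. Ranks and losses add, which gives the claim. ∎

### 4.2. A Matching Lower Bound

Theorem 3.1 only shows that the loss keeps growing up to $\beta\approx\sqrt d$. To reach $\beta\approx d$, we need a bound on the gain that is linear in $\beta$.

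**Proposition 4.3.** *In the isotropic model with $\beta\ge1$ and $1\le k\le d$, we have $J_k\le C(k^3\beta+k\log d)$.*

The proof builds a random basis of the embedding space in which the query and the key both have controlled size. The law of this basis varies slowly with the query, so it reveals little information.

Let $\mathcal T$ be the group of $n\times n$ upper triangular matrices with positive diagonal, equipped with a right Haar measure. For $M$ upper triangular, write $\partial_M\varphi(\Xi)=\frac d{dt}\varphi(\Xi e^{tM})|_{t=0}$. The next lemma is a quantitative form of the classical amenability of $\mathcal T$. It is proved in Appendix C.

**Lemma 4.4.** *For $n\ge3$ and $\eta\ge5\log n$, there is a nonnegative $\varphi\in C^1_c(\mathcal T)$ with $\int\varphi^2=1$, supported on $\{\max(\|\Xi\|,\|\Xi^{-1}\|)\le e^{5n\eta}\}$, such that for all upper triangular $M$,*
$$\int(\partial_M\varphi)^2\le\frac C{\eta^2}\Big(\sum_iM_{ii}^2+\frac1n\|M\|_F^2\Big).$$

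**Proof of Proposition 4.3.** Write $s(x,y)=F(x)\cdot G(y)$, with $F=(f,a,1)$ and $G=(g,1,b-\log\bar p)$ in $\mathbb R^n$. We say that $S\in\mathcal T$ is *$R$-good* if
$$|SF(X)|\le e^R\quad\text{and}\quad|S^{-\top}G(Y)|\le e^R.$$
Steps 1 to 3 pass from $R$ to $R/2$, for any $R\ge100\,n\log n$.

*Step 1: a slowly varying ellipsoid.* Fix $S\in\mathcal T$. For each $x$, define a norm on $\mathbb R^n$ by
$$N_x(\zeta)=e^{-R}|S\zeta|+\int|\zeta\cdot G(y)|\,\mathbf 1\{|S^{-\top}G(y)|\le e^R\}\,p_x(y)\,dy.$$
For $\zeta\neq0$, this has the form $\int h\,p_x$, where $h$ does not depend on $x$ and $e^{-R}|S\zeta|\le h\le2e^R|S\zeta|$.

Since $p_x=\mathcal N(\beta x,I_d)$, we have $\nabla_x\log N_x(\zeta)=\beta\bar z$, where $\bar z$ is the mean of a law whose density with respect to $\mathcal N(0,I_d)$ is at most $2e^{2R}$. Jensen's inequality gives $e^{|\bar z|^2}\le2e^{2R}\,\mathbb Ee^{\bar z\cdot Z}=2e^{2R}e^{|\bar z|^2/2}$. Therefore
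$$|\nabla_x\log N_x(\zeta)|\le\beta\sqrt{6R}. \tag{4.4}$$

Let $\Sigma_x$ be the covariance of the uniform law on the unit ball of $N_x$. Define $T=T(S,x)\in\mathcal T$ by $T^\top T=\Sigma_x^{-1}$. A centered convex body in $\mathbb R^n$ with identity covariance contains the unit ball and lies in the ball of radius $n+1$ [17, Theorem 4.1]. Hence
$$N_x(\zeta)\le|T\zeta|\le(n+1)N_x(\zeta). \tag{4.5}$$

Suppose two norms agree within a factor $e^\delta$. The volumes of their unit balls then agree within $e^{n\delta}$, and the integrals of $\zeta\zeta^\top$ over these balls agree within $e^{(n+2)\delta}$. So their covariances agree within $e^{(2n+2)\delta}$ in the semidefinite order.

By (4.4), the map $x\mapsto T$ is thus locally Lipschitz. At a point of differentiability, its derivative in any unit direction has the form $MT$, with $M$ upper triangular and
$$\|M+M^\top\|\le\kappa:=(2n+2)\beta\sqrt{6R}.$$
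Every entry of $M$ is bounded by $\kappa$ and is linear in the direction. Writing $\partial_{x_l}T=M^lT$, we obtain
$$\sum_{l=1}^d(M^l_{ij})^2\le\kappa^2\qquad\text{for all }i,j. \tag{4.6}$$

*Step 2: blurring the ellipsoid.* Apply Lemma 4.4 with $\eta=R/(20n)$. Draw $\Xi$ independently with density $\varphi^2$, and set $S'=\Xi\,T(S,X)$. Then $\|\Xi^{\pm1}\|\le e^{R/4}$.

Given $S$ and $X=x$, the density of $S'$ is $\psi^2$, where $\psi=\varphi(S'T^{-1})$. We have $\partial_{x_l}\psi=-(\partial_{M^l}\varphi)(S'T^{-1})$. Right invariance, Lemma 4.4 and (4.6) give, for almost every $x$,
$$\int\psi\,\nabla_x\psi\,dS'=0,\qquad\int|\nabla_x\psi|^2\,dS'\le\frac{Cn\kappa^2}{\eta^2}\le\frac{Cn^5\beta^2}R. \tag{4.7}$$

*Step 3: halving the range.* Suppose that $S$ is a summary, so that $Y$ has density $p_X$ given $(X,S)$. If $S$ is $R$-good, then (4.5) gives
$$|TF(X)|\le(n+1)\big(1+\mathbb E[\,|s(X,Y)|\mid X]\big).$$
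With $(e_i)$ the canonical basis of $\mathbb R^n$, it also gives
$$\mathbb E\big[|T^{-\top}G(Y)|\,\mathbf 1\{|S^{-\top}G(Y)|\le e^R\}\mid X,S\big]\le\sum_{i=1}^nN_X(T^{-1}e_i)\le n.$$
By Markov's inequality and (2.2),
$$\mathbb P\big(S\text{ is }R\text{-good and }S'\text{ is not }\tfrac R2\text{-good}\big)\le2nB\,e^{-R/4}. \tag{4.8}$$

*Step 4: iteration.* Set
$$R_*=n^2\beta+100\,n\log n+8\log B.$$
Choose $N$ so large that $S_0=I_n$ is $2^NR_*$-good with probability at least $1-\frac12B^{-2}$. Construct $S_1,\dots,S_N$ by applying Steps 1 to 3 with $R=2^NR_*,2^{N-1}R_*,\dots,2R_*$. Let $\mathcal E$ be the event that $S_N$ is $R_*$-good. By (4.8),
$$\mathbb P(\mathcal E^c)\le\tfrac12B^{-2}+4nB\,e^{-R_*/2}\le B^{-2}.$$

Given $X=x$, the sequence $\mathbf S=(S_1,\dots,S_N)$ has density $\Psi^2$, where $\Psi=\psi_1\cdots\psi_N$. Expand $\int|\nabla_x\Psi|^2d\mathbf S$ and integrate from the last variable to the first. The cross terms vanish by the first identity in (4.7). The other terms are bounded by a geometric series.

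Apply the Gaussian logarithmic Sobolev inequality (A.1) to $x\mapsto\Psi$ for each $\mathbf S$, and integrate. We get
$$I(X;\mathbf S)=\int\operatorname{Ent}(\Psi^2)\,d\mathbf S\le2\,\mathbb E\int|\nabla_x\Psi|^2\,d\mathbf S\le\frac{Cn^5\beta^2}{R_*}\le Cn^3\beta.$$
This bound does not depend on $N$.

*Step 5: rounding.* Fix an $e^{-R_*}$-net of the ball of radius $e^{R_*}$ in $\mathbb R^n$, with at most $(3e^{2R_*})^n$ points. Let $\nu$ be the net point nearest to $S_NF(X)$, or an extra symbol if $S_NF(X)$ is outside the ball. The summary $W=(S_N,\nu)$ satisfies
$$I(X;W)\le Cn^3\beta+CnR_*.$$
On $\mathcal E$, both $S_NF(X)$ and $S_NF(\hat X)$ are almost surely within $e^{-R_*}$ of $\nu$. Hence $|s(X,Y)-s(\hat X,Y)|\le2$ on $\mathcal E$. Moreover, (2.2) gives
$$\mathbb E[s(X,Y)\mathbf 1_{\mathcal E^c}]\le1+B\sqrt{\mathbb P(\mathcal E^c)}\le2.$$
Lemma 2.3 with $\chi=\mathbf 1_{\mathcal E}$ now yields $J\le I(X;W)+5$. The claim follows, since $\log B\le\log d+2\beta$ for $\beta\ge1$. ∎

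### 4.3. Proof of Theorem 4.1

The upper bound follows from Proposition 4.2 and from $D_k\le D_0\le d\log\beta+d$.

For the lower bound, let $\beta'=\min(\beta,\beta_*)$. There is nothing to prove if $\beta'<1$. Otherwise, Lemma 2.2 gives
$$D_k(\beta)\ge D_k(\beta')\ge d\log\beta'-J_k(\beta').$$
If $\beta_*=d/k^3$, then $k\le d^{1/3}$, and Proposition 4.3 gives $J_k(\beta')\le Cd$. If $\beta_*=\sqrt{d/(k\log d)}$, the same bound follows from Theorem 3.1. ∎

**Remark 4.5.** For $k=d^{o(1)}$ and $\beta\to\infty$, the two bounds of Theorem 4.1 have the same leading term as $d\to\infty$. For $k=d^\alpha$ with $0<\alpha<1$, they agree within a factor $2+o(1)$, and we do not determine the exact constant.

## 5. Viewing the Loss as a Contrastive Objective

Let $(X,Y)$ be two jointly Gaussian views with canonical correlations $\beta_i/\sqrt{1+\beta_i^2}$. A two-tower model [25] uses a critic $\phi(x,y)=f(x)\cdot g(y)$, possibly with a learned offset $b(y)$ [21]. With infinitely many negatives, its InfoNCE value [24] is
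$$\mathbb E\Big[\phi(X,Y)-\log\int e^{\phi(X,y)}\bar p(y)\,dy\Big].$$
This is the gain of the head $q_x\propto e^{\phi(x,\cdot)}\bar p$. Hence $J_k$ is the best value in dimension $k$ when offsets are allowed. Since the encoders are unrestricted, $J_k$ is unchanged if each view is observed through an invertible nonlinear map.

**Corollary 5.1.** *For every spectrum, two-dimensional encoders without offset achieve an InfoNCE value of at least $I(X;Y)-d\log d-Cd$. In the isotropic case, for $2\le k\le d$ and $1\le\beta\le d/k$,*
$$c\,k\beta\ \le\ J_k\ \le\ C(k^3\beta+k\log d).$$

**Proof.** The head (4.3) uses no offset relative to $\bar p$, which gives the first claim. The upper bound on $J_k$ is Proposition 4.3.

For the lower bound, let $C_1$ be the constant of Proposition 4.2, and set $d'=\lfloor e^{-C_1-1}k\beta\rfloor\le d$. If $d'\ge k$, apply that proposition to the first $d'$ coordinates, and predict the others by their marginal law. The gain is at least
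$$d'\log\beta-d'\log(d'/k)-C_1d'\ge d'\ge c\,k\beta.$$
If $d'<k$, then $\beta<e^{C_1+1}$, and the linear head already gains at least $\frac k2\log2\ge c\,k\beta$. ∎

Canonical correlation analysis achieves $\frac k2\log(1+\beta^2)$. At low noise it is therefore far from optimal, although the data are Gaussian. The corollary also limits what saturation curves such as those of [15] can show. Without restrictions on the encoders, capturing a fixed fraction of the mutual information in dimension $k\ge2$ gives no upper bound on $d$.

## 6. Conclusion

We have quantified the softmax bottleneck on Gaussian tokens for unrestricted embeddings. For moderate logits, nonlinearity is worth at most a logarithmic factor in rank. For a fixed rank $k\ge2$, the optimal loss is $d\log\min(\beta,d)+O(d)$. Both lower bounds rest on the fact that attention rows on Gaussian tokens are translates of one Gaussian.

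The results concern the long-context limit. The construction of Section 4.1 uses numbers of exponential size, so it marks the limit of possible lower bounds and is not meant as a practical method. We do not know whether the logarithm in Theorem 3.1 can be removed, or whether $k^3$ can be replaced by $k$ in Proposition 4.3.

## Appendix A. Gaussian Functional Inequalities

### A.1. Logarithmic Sobolev Inequalities

Expectations in this appendix are under $\mathcal N(0,I_d)$, and $(P_t)$ is the Ornstein–Uhlenbeck semigroup. Gross's inequality [14] states that
$$\operatorname{Ent}(\Psi^2):=\mathbb E[\Psi^2\log\Psi^2]-\mathbb E\Psi^2\log\mathbb E\Psi^2\le2\,\mathbb E|\nabla\Psi|^2. \tag{A.1}$$
Equivalently, $\operatorname{Ent}(P_th)\le e^{-2t}\operatorname{Ent}(h)$ for $h\ge0$. Applied to the conditional laws of $X$ given a summary $W$, this gives the strong data processing inequality
$$I(W;Y)\le\rho^2I(W;X). \tag{A.2}$$

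We also use a known matrix version of (A.1); see [12] for matrix entropies along semigroups. Let $U$ be smooth with bounded derivatives, with values in a compact set of positive definite matrices. Set
$$\operatorname{Ent}(U)=\mathbb E\operatorname{Tr}(U\log U)-\operatorname{Tr}(\mathbb EU\log\mathbb EU),\qquad\mathcal I(U)=\sum_l\mathbb E\operatorname{Tr}(\partial_lU\,\partial_l\log U).$$
Then
$$\operatorname{Ent}(U)\le\tfrac12\,\mathcal I(U). \tag{A.3}$$

We recall the argument. The map $(U,V)\mapsto\operatorname{Tr}\int_0^\infty V(U+\lambda)^{-1}V(U+\lambda)^{-1}d\lambda$ is jointly convex by Lieb's theorem [20]. At $V=\partial_lU$, it equals $\operatorname{Tr}(\partial_lU\,\partial_l\log U)$. Since $\partial_lP_t=e^{-t}P_t\partial_l$, Jensen's inequality gives $\mathcal I(P_tU)\le e^{-2t}\mathcal I(U)$. Integrating $-\frac d{dt}\operatorname{Ent}(P_tU)=\mathcal I(P_tU)$ over $t\ge0$ yields (A.3).

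### A.2. Proof of Proposition 3.2

We follow the usual route from logarithmic Sobolev inequalities to reverse hypercontractivity [23]. Related noncommutative arguments appear in [6, 7].

By monotone convergence, we may replace $H$ by $H+\delta I_m$, which only increases the right-hand side. So assume $\delta I_m\preceq H\preceq\delta^{-1}I_m$. Define $t_*$ by $e^{-t_*}=\varrho$. For $0\le t<t_*$, set
$$r(t)=1-e^{2(t-t_*)},\qquad\Phi(t,S)=\frac1{r(t)}\log\Big(\frac1m\,\mathbb E\operatorname{Tr}\big[(S\,P_tH\,S^\top)^{r(t)}\big]\Big).$$
Thus $r(0)=1-\varrho^2$ and $r'=-2(1-r)$.

We have $\Phi(t,S)\ge\log(\delta\|S\|^2)-r(t)^{-1}\log m$ and $\Phi(t,I_m)\le\log(1/\delta)$. Hence the minimum $\phi(t)$ of $\Phi(t,\cdot)$ over $\{\det S=1\}$ is attained in a compact set, locally uniformly in $t$. The function $\Phi$ is continuous, and it is $C^1$ for $t>0$. So $\phi$ is continuous on $[0,t_*)$ and locally Lipschitz on $(0,t_*)$. Wherever $\phi$ is differentiable, $\phi'(t)=\partial_t\Phi(t,S)$ for any minimizer $S$.

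Fix such $t$ and $S$, and write $M=S\,P_tH\,S^\top$ and $r=r(t)$. Perturbing $S$ into $e^{\epsilon N}S$ shows that $\mathbb E\operatorname{Tr}(M^rN)=0$ for every traceless $N$. Therefore $\mathbb EM^r=\omega I_m$ for some $\omega>0$. This identity gives
$$\frac\partial{\partial r}\Big[\frac1r\log\Big(\frac1m\mathbb E\operatorname{Tr}M^r\Big)\Big]=\frac{\operatorname{Ent}(M^r)}{r^2m\omega}. \tag{A.4}$$

Next we differentiate in $t$ with $r$ fixed. Let $\lambda_i$ be the eigenvalues of $M$, and express $\partial_lM$ in an eigenbasis of $M$. Integration by parts and the formula for derivatives of matrix functions give
$$\partial_t\,\mathbb E\operatorname{Tr}M^r=r\,\mathbb E\sum_{l,i,j}(\partial_lM)_{ij}^2\,\frac{\lambda_j^{r-1}-\lambda_i^{r-1}}{\lambda_i-\lambda_j},$$
$$\mathcal I(M^r)=r\,\mathbb E\sum_{l,i,j}(\partial_lM)_{ij}^2\,\frac{(\lambda_i^r-\lambda_j^r)(\log\lambda_i-\log\lambda_j)}{(\lambda_i-\lambda_j)^2},$$
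with limits taken when eigenvalues coincide. For $a,b>0$, we have
$$(a-b)(b^{r-1}-a^{r-1})\ge\frac{1-r}r(a^r-b^r)(\log a-\log b).$$
Indeed, with $a/b=e^{2u}$ and $u\ge0$, this is the product of $\sinh u\ge\sinh(ru)/r$ and $\sinh((1-r)u)\ge(1-r)u$. Together with (A.3), it gives
$$\partial_t\,\mathbb E\operatorname{Tr}M^r\ge\frac{2(1-r)}r\operatorname{Ent}(M^r).$$

Combining this with (A.4), we obtain
$$\phi'(t)\ge\big(2(1-r)+r'\big)\frac{\operatorname{Ent}(M^r)}{r^2m\omega}=0.$$
Hence $\phi(0)\le\Phi(t,I_m)$ for all $t<t_*$. As $t\to t_*$, we have $r(t)\to0$, and $\Phi(t,I_m)$ tends to $\frac1m\mathbb E\log\det P_{t_*}H$. ∎

## Appendix B. Proofs of Section 2

**Proof of Lemma 2.2.** Let $0<\beta_i'\le\beta_i$, and let $Z'$ be an independent standard Gaussian vector.

For $D_k$, choose $\tau_i\ge0$ such that
$$\frac{1+\tau_i}{(1+\beta_i^2)^{-1}+\tau_i}=1+\beta_i'^2,$$
and set $O_i=\sqrt{\tau_i}\,Y_i+Z_i'$. Given $O$, the pairs $(X_i,Y_i)$ are independent Gaussians with
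$$\frac{\operatorname{Var}(Y_i\mid O)}{\operatorname{Var}(Y_i\mid X,O)}=1+\beta_i'^2.$$
Up to affine changes of variables, they follow (2.1) with parameters $\beta_i'$.

Let $p_x^o$ and $q_x^o$ be the posteriors of $p_x$ and $q_x$ after observing $O=o$. Passing to the posterior only changes the functions $a$ and $b$, so $q^o$ has rank $k$. The chain rule for relative entropy gives
$$\mathcal L(q)\ge\mathbb E\,\mathrm{KL}(p_X^O\|q_X^O).$$
Conditioning on $O$ bounds the right-hand side below by $D_k(\beta')$.

For $J_k$, standardize $Y$, and let $\rho_i'\le\rho_i$ be the correlations in the two models. Set $c_i=\rho_i'/\rho_i$ and $X_i'=c_iX_i+\sqrt{1-c_i^2}\,Z_i'$. Then $(X',Y)$ follows the second model. For each fixed value of $Z'$, a head for $(X',Y)$ is a head of the same rank for $(X,Y)$. Averaging over $Z'$ shows that its gain is at most $J_k(\beta)$. ∎

**Proof of (2.2).** We have
$$\iota(X,Y)=D_0-\tfrac12\big(|Z|^2-d\big)+\tfrac12\Big(\frac{|Y|^2}{1+\beta^2}-d\Big),$$
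so $\|\iota\|_2\le D_0+\sqrt{2d}\le B$. Next, $\mathbb E(s-\iota)_+\le\mathbb Ee^{s-\iota}=1$. Since $J\ge0$,
$$\mathbb E|s-\iota|=\mathcal L(q)+2\,\mathbb E(s-\iota)_+\le D_0+2.$$
Hence $\mathbb E|s|\le2D_0+2+\sqrt{2d}\le B$. ∎

**Proof of Lemma 2.3.** We may assume $I(X;W)<\infty$. Given $\hat X$, the key $Y$ has a positive density, being a mixture of the $p_x$. Let $\hat\iota$ be the logarithm of the ratio of this density to $\bar p$, evaluated at $Y$. By (A.2),
$$\mathbb E\hat\iota=I(\hat X;Y)\le I(W;Y)\le\rho^2I(X;W).$$
Write $\hat s=s(\hat X,Y)$. We have $\mathbb Ee^{\hat s-\hat\iota}=\mathbb Ee^{-\hat\iota}=1$. The first identity gives
$$\mathbb E[\chi(\hat s-\hat\iota)]\le\mathbb E[\chi(e^{\hat s-\hat\iota}-1)]\le\varepsilon.$$
The second gives $\mathbb E\hat\iota_-^2\le2$, and therefore
$$\mathbb E[\chi\hat\iota]\le\mathbb E\hat\iota+\mathbb E[(1-\chi)\hat\iota_-]\le\mathbb E\hat\iota+\sqrt{2\varepsilon}.$$
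Adding these bounds proves the lemma. ∎

## Appendix C. Technical Lemmas of Sections 3 and 4

**Proof of Lemma 3.3.** To *discard* an event means to set $\chi=0$ on it and to replace $v$ by $0$ there.

First discard an event of probability at most $\varepsilon$ so that $v$ becomes bounded. Then start from $V=\mathbb R^n$. As long as some linear hyperplane $V'$ of $V$ satisfies $\mathbb P(v\notin V')<\varepsilon/n$, discard $\{v\notin V'\}$ and replace $V$ by $V'$. This discards probability at most $\varepsilon$ in total. Identify the final space with $\mathbb R^m$. If $m=0$, take $\chi=1$ on the retained event.

Otherwise, $\mathbb P(\zeta\cdot v\ne0)\ge\varepsilon/n$ for every unit vector $\zeta$. Since $v$ is bounded and the sphere is compact, there is $\delta>0$ such that $\mathbb P(|\zeta\cdot v|>\delta)\ge3\varepsilon/(4n)$ for all such $\zeta$. Put $\lambda=\varepsilon/(2n^2)$. For positive definite $P$,
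$$\mathbb E\log(1+v^\top Pv)-\lambda\log\det P\ \ge\ \frac{3\varepsilon}{4n}\log(1+\delta^2\|P\|)-\lambda\log\det P.$$
Since $m\lambda\le\varepsilon/(2n)$, the right-hand side tends to infinity as $\|P\|\to\infty$. It also does so as $\det P\to0$. The left-hand side therefore has a minimizer, which satisfies
$$\mathbb E\,\frac{vv^\top}{1+v^\top Pv}=\lambda P^{-1}.$$

Set $\chi=(1+v^\top Pv)^{-1/2}$ on the retained event and $w=\chi P^{1/2}v$. Let $L$ be $P^{-1/2}$ followed by the inclusion of $V$ in $\mathbb R^n$. Then $\chi v=Lw$, $|w|\le1$ and $\mathbb Eww^\top=\lambda I_m$. On the retained event, $1-\chi\le1-\chi^2=|w|^2$. Thus $\mathbb E(1-\chi)\le2\varepsilon+m\lambda\le3\varepsilon$. ∎

**Proof of Lemma 4.4.** Write $\Xi=U\Gamma$, with $U$ upper triangular with unit diagonal and $\Gamma=\operatorname{diag}(e^{\tau_i})$. Right multiplication by $U'\Gamma'$ sends $(U,\tau)$ to $(U\Gamma U'\Gamma^{-1},\tau+\tau')$. This map preserves Lebesgue measure, so $dU\,d\tau$ is a right Haar measure.

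Fix a nonnegative $\omega\in C_c^1((-1,1))$ with $\int\omega^2=1$, and set
$$\varphi(U,\tau)=\prod_{i<j}\sqrt{2n}\,\omega(2nU_{ij})\ \prod_{i=1}^n\eta^{-1/2}\,\omega(\tau_i/\eta-3i).$$
Then $\int\varphi^2=1$. On the support of $\varphi$, we have $\|U-I_n\|\le1/2$ and $0\le\tau_i\le(3n+1)\eta$. This gives the bounds on $\|\Xi^{\pm1}\|$. We also have $\tau_i-\tau_j\le-\eta$ there whenever $i<j$.

Let $M^\circ$ be the strictly upper triangular part of $M$. Then
$$\partial_M\varphi=\sum_iM_{ii}\,\partial_{\tau_i}\varphi+\big\langle\nabla_U\varphi,\ U\Gamma M^\circ\Gamma^{-1}\big\rangle.$$
The functions $\partial_{\tau_i}\varphi$ are orthogonal because $\int\omega\omega'=0$. The first term thus has squared norm at most $C\eta^{-2}\sum_iM_{ii}^2$.

For the second term, we have $\|U\Gamma M^\circ\Gamma^{-1}\|_F\le\frac32e^{-\eta}\|M\|_F$ on the support of $\varphi$, and $\int|\nabla_U\varphi|^2\le Cn^4$. Its squared norm is therefore at most
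$$Cn^4e^{-2\eta}\|M\|_F^2\le\frac{C\|M\|_F^2}{n\eta^2},$$
since $n^5\le e^\eta$ and $\eta^2\le e^\eta$. ∎
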